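\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}

\title{Minimax Continual Machine Unlearning\\in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

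\begin{document}
\maketitle

\begin{abstract}
Newton unlearning updates a fitted model from its Hessian and the deleted records, without reading the retained data. This article determines how accurate any certified procedure based on that information can be when the dimension is proportional to the sample size $n$. Suppose that $M$ records are deleted over $T$ releases, and that the released sequence must satisfy $\mu$-Gaussian differential privacy relative to exact retraining with mean-zero noise. For ridge logistic regression with Gaussian features, the minimax prediction error is of order $M^2\log^2(T+1)/(n\mu^2)$ when $M\le\sqrt n/\log n$ and $\mu\le1$. With one release per deletion and fixed $\mu$, vanishing error is possible if and only if $M=o(\sqrt n/\log n)$. The lower bound allows arbitrary updates, non-Gaussian noise, and covariances that adapt to deleted records and earlier releases. Its proof constructs two samples from the model that have the same fit and Hessian but different retraining paths. The rate is attained by one Newton step with binary tree noise, because the Newton residual has small quadratic variation along every deletion path. This upper bound covers sub-Gaussian features and adaptive requests. Random walk noise, which matches the cost of a single release in fixed dimension, fails once $M$ reaches order $n^{1/3}$, as does independent noise.
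\end{abstract}

\section{Introduction}

A deployed model may receive many requests to remove training records. Refitting after each request is costly and requires continued access to the remaining data. The usual alternative for smooth convex losses is to store the fit and its Hessian, take one Newton step when records are deleted, and add noise that conceals the approximation error \citep{guo,sekhari}.

When a model is published after every request, an observer sees the whole sequence of releases, called the transcript. \citet{kuang} require this transcript to be hard to distinguish from the one produced by exact retraining. In fixed dimension they find that the requirement is nearly free: Gaussian random walk noise certifies all releases with asymptotically the variance of one release. Their optimality results compare fixed Gaussian covariances over all residuals that satisfy given bounds. They leave open what happens in high dimensions, and what can be gained by adapting the covariance to deleted records and earlier releases.

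Both questions are part of a broader one. A lower bound over a class of conceivable residuals does not show that the residuals of an actual model require that much noise. Nor does it exclude a better update computed from the same stored quantities. We therefore ask how many deletions \emph{any} procedure can certify from the fit, the Hessian and the deleted records while remaining accurate.

We answer this question when the dimension $p$ is proportional to $n$. For logistic regression with one release per deletion, the threshold is $\sqrt n/\log n$. The picture differs from that in fixed dimension because gradients of distinct records are nearly orthogonal. The residual path is then rough, and its length is much larger than its endpoint. Random walk noise pays for this length. The optimal mechanism pays only for the quadratic variation of the path, times a factor $\log^2(T+1)$ that cannot be removed.

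\subsection{Related work}

In the proportional regime, \citet{zou} certify one batch of $M=o(n^{1/3})$ deletions using several Newton steps. \citet{pandey} show that one step with Gaussian noise is accurate for a single release when $M=o(n^{1/4}/\operatorname{polylog}n)$. Both papers bound the one-step residual by $M^{3/2}/\sqrt n$ up to logarithms, for a wider class of losses and regularizers than ours. \citet{rubinstein} find the order of the residual, up to logarithms, in Gaussian logistic regression with $M,p\ll\sqrt n$. Extrapolated to our scaling, their rate is $M/\sqrt n$. These results do not concern the variation of the residual along a deletion path. \citet{shang} certify a linear number of sequential deletions by recomputing derivatives on the retained data at every step. Our lower bound shows that the original fit and Hessian cannot replace this access.

Lower bounds for unlearning have been proved for methods based on differential privacy \citep{huang} and for worst-case smooth strongly convex problems \citep{regehr}. \citet{radic} use data sets that share a trained model but require different outputs after deletion, and the preprint arXiv:2612.40003 studies worst-case retained data under partial information. Our bound also compares indistinguishable data sets. Here each of them is an i.i.d.\ sample from one fixed model, and the two share the exact Hessian as well as the fit.

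Binary tree noise is due to \citet{dwork} and \citet{chan}, and was used for unlearning by \citet{ullah}. The nuclear norm of the summation matrix gives squared logarithmic lower bounds in \citet{henzinger} and \citet{kuang}. Our proofs also borrow the leave-out technique for approximate cross-validation \citep{rad}, dyadic maximal inequalities \citep{moricz}, the small-ball method \citep{km}, and the correlation argument behind fingerprinting \citep{bun}. Our description of the design given the fit is a form of the Kac--Rice calculation in \citet{maillard} and \citet{asgari}.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*)]
\item We prove a lower bound for every procedure that uses the fit, the Hessian and the deleted records. It holds even if all labels and fitted values are stored and the deletion order is known in advance.
\item We bound the quadratic variation of the Newton residual simultaneously over all deletion paths. Tree noise calibrated to this bound attains the lower bound up to a constant, under adaptive requests.
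\item We show that independent and random walk noise both need variance of order $M^3/n$ for singleton deletions. Thus both are polynomially suboptimal in high dimensions.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:setup} describes the problem and the mechanisms. Section~\ref{sec:upper} gives the residual bounds and the certificate. Section~\ref{sec:lower} gives the lower bounds and the minimax rate, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary material.

\section{Continual unlearning}\label{sec:setup}

\subsection{Problem setup}

Let $D=\{(x_i,y_i)\}_{i=1}^n$, let $X\in\R^{n\times p}$ have rows $x_i^\top$, and write $\ell_i(z)=\ell(y_i,z)$. For a set $A\subseteq[n]$ of deleted indices and a fixed $\lambda>0$, put
\[
L_A(\beta)=\frac\lambda2\|\beta\|_2^2+\sum_{i\notin A}\ell_i(x_i^\top\beta),
\qquad \hb_A=\arg\min_\beta L_A(\beta),\qquad \hb=\hb_\varnothing .
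\]
A deletion path is a chain $\varnothing=S_0\subsetneq S_1\subsetneq\cdots$ of sets of size at most $M$. A model $Y_t$ is released once $S_t$ has been deleted. We cap the number of releases at $T\le M$. A policy $\pi$ may choose each set using $D$ and the earlier releases.

\subsection{Transcript certification}

Let $Y^{\rm un}$ be the unlearning transcript. Let $Y^{\rm re}$ be the reference transcript, in which exact retrained estimators are released with noise under the same policy. Two laws are \emph{$\mu$-close} if, in both directions, their tradeoff between testing errors is at least that of $N(0,1)$ against $N(\mu,1)$. This is the criterion of Gaussian differential privacy \citep{dong}. Following \citet{kuang}, a procedure is \emph{$(\delta,\mu)$-Gaussian certifiable} if there is a set $\cH$ with $\Pp(D\in\cH)\ge1-\delta$ on which the conditional laws of $Y^{\rm un}$ and $Y^{\rm re}$ given $D$ are $\mu$-close for every policy.

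We use two known facts. First, if at each common history the next releases are Gaussian with a common covariance and Mahalanobis distance $\mu_t$, and $\sum_t\mu_t^2\le\mu^2$ along every history, then the transcripts are $\mu$-close \citep{smith}. Second, by Blackwell's theorem a $\mu$-close pair $(P,Q)$ is a post-processing of the Gaussian pair \citep{dong}. Hence
\begin{equation}\label{eq:chi}
\chi^2(Q\,\|\,P)\le e^{\mu^2}-1 .
\end{equation}

\subsection{Utility}

Features will have covariance of order $I_p/p$, so we measure accuracy by
\[
\cR(D)=\sup_\pi\E_\pi\Bigl[\max_t\frac1p\|Y^{\rm un}_t-\hb_{S_t}\|_2^2\Bigm| D\Bigr].
\]
When the covariance equals $I_p/p$, the quantity being maximized is the mean squared difference between the released and retrained linear predictors at a new observation.

\subsection{Gaussian release mechanisms}

Write $z=X\hb$, $s_i=\ell_i'(z_i)$ and $H_A=\nabla^2L_A(\hb)$. The Newton update and its residual are
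\[
\tb_A=\hb+H_A^{-1}\sum_{i\in A}s_ix_i,\qquad e_A=\tb_A-\hb_A .
\]
We consider releases of the form
\[
Y_t^{\rm un}=\tb_{S_t}+Z_t,\qquad Y_t^{\rm re}=\hb_{S_t}+Z_t,\qquad Z_t=Z_{t^-}+\xi_t,\qquad Z_0=0,
\]
where $\xi_t\sim N(0,\sigma_t^2I_p)$ is fresh noise and $t^-<t$. Independent noise (IND) takes $t^-=0$. Random walk noise (RW) takes $t^-=t-1$. Tree noise (TREE) takes $t^-=t-2^k$, where $2^k$ is the largest power of two dividing $t$.

\section{Residual bounds and transcript certification}\label{sec:upper}

\subsection{Construction of residual bounds}

Fix a constant $K$. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\lambda$, and $n$ is larger than such a constant.

\begin{assumption}\label{ass:loss}
For each $y$, the loss $\ell(y,\cdot)$ is convex and twice differentiable. Its first two derivatives are bounded by $K$, and its second derivative is $K$-Lipschitz.
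\end{assumption}

\begin{assumption}\label{ass:data}
The records are i.i.d., $K^{-1}\le n/p\le K$, $\E x_i=0$, and $\|a^\top x_i\|_{\psi_2}\le K\|a\|_2/\sqrt p$ for every $a\in\R^p$.
\end{assumption}

The first assumption includes the logistic and pseudo-Huber losses. The second places no condition on the responses and does not require independent coordinates.

\begin{theorem}\label{thm:bounds}
Under Assumptions~\ref{ass:loss} and~\ref{ass:data}, suppose $M^2\log n\le n$, and put
\[
r=\frac M{\sqrt n}+\frac{M^2\log n}{n}.
\]
There are a constant $C_*$ and an event $\cH_n$ of probability at least $1-C/n$ on which every deletion path satisfies
\begin{equation}\label{eq:qv}
\sum_t\|e_{S_t}-e_{S_{t-1}}\|_2^2\le C_*^2r^2 .
\end{equation}
\end{theorem}

A path with one step gives $\|e_S\|_2\le C_*r$ whenever $|S|\le M$. The point of \eqref{eq:qv} is that the bound does not grow when a batch is split into smaller batches in any order.

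\subsection{Budget allocation}

Each level of the tree uses the increments of one deletion path. It is therefore enough to divide the certification budget equally among the levels.

\begin{theorem}\label{thm:tree}
Under the conditions of Theorem~\ref{thm:bounds}, TREE with $\sigma_t^2=C_*^2r^2(1+\log_2T)/\mu^2$ is $(C/n,\mu)$-Gaussian certifiable. For every $D\in\cH_n$,
\[
\cR(D)\le Cr^2\Bigl\{\frac1p+\frac{\log^2(T+1)}{\mu^2}\Bigr\}.
\]
\end{theorem}

The law of this noise does not depend on the data, so the noise in the reference carries no information about deleted records.

\section{Efficiency and utility}\label{sec:lower}

\subsection{Optimality among all second-order procedures}

A procedure with access to all of $D$ can retrain, so a lower bound must specify the available information. We call a pair $(Y^{\rm un},Y^{\rm re})$ a \emph{second-order procedure} if the following hold for every deletion path fixed in advance.
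\begin{enumerate}[label=(\roman*)]
\item The law of $Y^{\rm un}$ given $D$ depends on $D$ only through the \emph{summary}, which consists of $\hb$, $H_\varnothing$, all labels $y$, all fitted values $z$, and the records deleted along the path.
\item The reference is centered at exact retraining: $\E(Y^{\rm re}_t\mid D)=\hb_{S_t}$ for all $t$.
\end{enumerate}
TREE is such a procedure. In general the update need not be a Newton step, and the noise need not be Gaussian or additive. Covariances may depend on the summary and on earlier releases. The law of the reference noise may depend on all of $D$.

\begin{assumption}\label{ass:logistic}
The records are i.i.d., $K^{-1}\le n/p\le K$, and $x_i\sim N(0,I_p/p)$. The law of $y_i\in\{-1,1\}$ given $x_i$ depends only on $x_i^\top\theta$, for a unit vector $\theta$. The loss is $\ell(y,z)=\log(1+e^{-yz})$.
\end{assumption}

This covers the logistic model at any signal strength. It implies Assumptions~\ref{ass:loss} and~\ref{ass:data} when $K\ge2$. The procedure may know the distribution of the records.

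\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:logistic}, there are constants $c,\delta_0>0$ with the following property. Let $1\le T\le M\le n$, and let a second-order procedure be $(\delta_0,\mu)$-Gaussian certifiable on $\cH$. Then, with probability at least $c$, we have $D\in\cH$ and
\[
\cR(D)\ge c\,\frac{\min(M^2,n)\log^2(T+1)}{n\,(e^{\mu^2}-1)}.
\]
The bound is witnessed by a fixed path that deletes records in the order $1,2,\dots$.
\end{theorem}

The proof groups retained records into small blocks of nearly equal curvature. Within a block, the feature vectors can be mixed by a rotation that leaves the summary unchanged. Conditional on the invariants of these rotations, each rotation is nearly uniform. The rotations do change the third derivative of the objective, and hence the retraining path. They do so in so many directions that the noise cannot be concentrated on a few of them.

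Let $\mathfrak R(M,T)$ be the infimum of $\sup_{D\in\cH}\cR(D)$ over second-order procedures and sets $\cH$ on which they are $(\delta_0,\mu)$-Gaussian certifiable.

\begin{corollary}\label{cor:minimax}
Under Assumption~\ref{ass:logistic}, for $0<\mu\le1$ and $1\le T\le M\le\sqrt n/\log n$,
\[
c\,\frac{M^2\log^2(T+1)}{n\mu^2}\le\mathfrak R(M,T)\le C\,\frac{M^2\log^2(T+1)}{n\mu^2},
\]
and TREE attains the upper bound. For every fixed $\mu>0$ and every sequence $M\le n$,
\[
\mathfrak R(M,M)\to0\quad\text{if and only if}\quad M=o(\sqrt n/\log n).
\]
\end{corollary}

Thus $T$ releases cost a factor of order $\log^2(T+1)$ more than one release. Adapting the noise gains at most a constant factor, and adaptive requests lose at most a constant factor.

\subsection{Variance of IND and RW}

The next result concerns the actual residuals, so no sharper calibration of IND or RW can avoid it.

\begin{proposition}\label{prop:indrw}
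Under Assumption~\ref{ass:logistic}, let $T=M$. Consider IND or RW with variances that are arbitrary functions of $D$ and the deletion sets. If the mechanism is $(o(1),\mu)$-Gaussian certifiable, then for all large $n$, with probability at least $c$,
\[
\cR(D)\ge c\min(M,\sqrt n)^3/(n\mu^2).
\]
For $M\le\sqrt n/\log n$ and $\mu\le1$, each mechanism attains this order with suitable variances.
\end{proposition}

For singleton deletions and fixed $\mu\le1$, the comparison is as follows. The error orders refer to $M\le\sqrt n/\log n$.
\[
\begin{array}{l|cc}
\text{Procedure}&\text{Order of the error}&\text{Error vanishes exactly when}\\ \hline
\text{IND or RW}&M^3/n&M=o(n^{1/3})\\
\text{TREE}&M^2\log^2(M+1)/n&M=o(\sqrt n/\log n)\\
\text{Best second-order}&M^2\log^2(M+1)/n&M=o(\sqrt n/\log n)
\end{array}
\]

\section{Discussion}\label{sec:disc}

In proportional dimension, one Newton step with tree noise makes the best possible use of the fit and the Hessian, up to a constant factor. Serving more deletions requires other information about the retained records.

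Several restrictions remain. The lower bound concerns this particular summary, not every summary of the same size. It also requires a reference centered at the retrained estimator, and it does not cover a change of learning algorithm. For a single release, our results locate the threshold only between $\sqrt{n/\log n}$ and $\sqrt n$. The upper bound assumes bounded loss derivatives, and we have not optimized $C_*$. Finally, we do not determine how the cost of continual release changes between fixed and proportional dimension.

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

Section~\ref{s:upper} proves the upper bounds. Section~\ref{s:twins} constructs two samples with a common summary, and Section~\ref{s:lower} derives the lower bounds from them.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\|Q\|_{2\to4}=\sup_{\|a\|_2=1}\|Qa\|_4$. The matrix $X_A$ consists of the rows indexed by $A$. Products and powers of vectors are coordinatewise, and a vector multiplied by $X_A^\top$ is first restricted to $A$. Put
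\[
w_j=\ell_j''(z_j),\qquad u_A=X(\hb_A-\hb),\qquad \psi_j(u)=\ell_j'(z_j+u)-s_j-w_ju .
\]
Then $\psi_j(0)=0$ and
\begin{equation}\label{eq:psi}
|\psi_j(u)-\psi_j(u')|\le K(|u|+|u'|)\,|u-u'| .
\end{equation}

\section{Proofs of the upper bounds}\label{s:upper}

\subsection{Changes in the retained predictors}

A net argument gives $\|X\|\le C$ with probability at least $1-2e^{-n}$ \citep[Section~4.4]{vershynin}. On this event, Assumption~\ref{ass:loss} and H\"older's inequality give
\begin{align}
\|\nabla L_B(\beta')-\nabla L_B(\beta)-\nabla^2L_B(\beta)(\beta'-\beta)\|_2&\le C\|X_{B^c}(\beta'-\beta)\|_4^2,\label{eq:t1}\\
\|\{\nabla^2L_B(\beta')-\nabla^2L_B(\beta)\}v\|_2&\le C\|X_{B^c}(\beta'-\beta)\|_4\|X_{B^c}v\|_4 .\label{eq:t2}
\end{align}
To control these $\ell_4$ norms, define
\[
\widehat H_B=\nabla^2L_B(\hb_B),\qquad Q_B=X_{B^c}\widehat H_B^{-1}X_B^\top .
\]
The Hessian is evaluated at the retrained fit, so it is independent of the records in $B$.

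\begin{lemma}\label{lem:Q}
For a fixed nonempty $B$ and any $t\ge|B|$, the probability that $\|X\|\le C$ and $\|Q_B\|_{2\to4}>C'(n^{-1/4}+\sqrt{t/n})$ is at most $2e^{-t}$, for a suitable constant $C'$.
\end{lemma}

\begin{proof}
Condition on the records outside $B$, and suppose $\|X_{B^c}\|\le C$. For fixed unit vectors $a,a'$, the variable $a'^\top Q_Ba$ is a sum of independent centered terms and has $\psi_2$ norm at most $C/\sqrt n$. For each $k$, take a union bound over the at most $(en/k)^k$ choices of $k$ rows and over $1/4$-nets of sizes $9^k$ and $9^{|B|}$. Except with probability $2e^{-t-k}$, every submatrix of $Q_B$ with $k$ rows then has squared norm at most $C\{k\log(en/k)+t\}/n$.

If this holds for all $k$, then for every unit $a$ the $k$th largest squared entry of $Q_Ba$ is at most $C\{\log(en/k)+t/k\}/n$. Squaring and summing over $k$ gives $\|Q_Ba\|_4^4\le C(1/n+t^2/n^2)$.
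\end{proof}

\begin{lemma}\label{lem:det}
Suppose $\|X\|\le C$, $\|Q_B\|_{2\to4}\le C\rho$ and $\rho^2|B|\le C$. Then every $A\subseteq B$ satisfies
\[
\|X_{B^c}(\hb_A-\hb_B)\|_4\le C\rho\sqrt{|B\setminus A|},\qquad
\|X_{B^c}\{\nabla^2L_B(\hb_A)\}^{-1}X_B^\top\|_{2\to4}\le C\rho .
\]
\end{lemma}

\begin{proof}
Let $q=|B\setminus A|$. Since $\nabla L_A(\hb_A)=0$, we have $\nabla L_B(\hb_A)=X_B^\top a$ with $\|a\|_2\le K\sqrt q$. Put $v=\widehat H_B^{-1}X_B^\top a$, so that $\|X_{B^c}v\|_4\le C\rho\sqrt q$. By \eqref{eq:t1},
\[
\|\nabla L_B(\hb_B+v)-\nabla L_B(\hb_A)\|_2\le C\rho^2q .
\]
Strong convexity gives $\|\hb_B+v-\hb_A\|_2\le C\rho^2q\le C\rho\sqrt q$. The first claim follows because $\|\cdot\|_4\le\|\cdot\|_2$.

For the second, let $H'=\nabla^2L_B(\hb_A)$ and write $H'^{-1}=\widehat H_B^{-1}-H'^{-1}(H'-\widehat H_B)\widehat H_B^{-1}$. By \eqref{eq:t2} and the first claim, the norm in question is at most $C\rho+C\rho\sqrt q\cdot\rho\le C\rho$.
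\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}

Let $\rho=n^{-1/4}+\sqrt{M\log n/n}$, so $\rho^2M\le2r\le4$. Apply Lemma~\ref{lem:Q} with $t=3M\log n$ to the at most $n^M$ nonempty sets of size at most $M$. With probability at least $1-C/n$, Lemma~\ref{lem:det} applies to all of them. We work on this event.

\medskip\noindent\textbf{Residuals.}
Expanding $\nabla L_B(\hb_B)=0$ at $\hb$ gives
\begin{equation}\label{eq:res}
H_Be_B=X_{B^c}^\top\psi(u_B).
\end{equation}
Hence $\|e_B\|_2\le C\rho^2M$ by \eqref{eq:psi} and Lemma~\ref{lem:det}.

\medskip\noindent\textbf{Residuals in the direction of a deleted record.}
We next show that
\begin{equation}\label{eq:deloc}
|x_j^\top e_B|\le C\rho^2\sqrt M\qquad\text{for all }|B|\le M\text{ and }j\in B.
\end{equation}
Let $\beta'=\hb_{\{j\}}$ and $H'=\nabla^2L_B(\beta')$. Let $e'=\beta'-H'^{-1}\nabla L_B(\beta')-\hb_B$ be the residual of the Newton step started at $\beta'$. Direct subtraction gives
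\[
H_B(e_B-e')=\{\nabla L_B(\beta')-\nabla L_B(\hb)-H_B(\beta'-\hb)\}+(H_B-H')H'^{-1}\nabla L_B(\beta').
\]
Lemma~\ref{lem:det} for $\varnothing\subset\{j\}$ gives $\|X_{B^c}(\beta'-\hb)\|_4\le C\rho$. For $\{j\}\subseteq B$ it gives $\|X_{B^c}H'^{-1}\nabla L_B(\beta')\|_4\le C\rho\sqrt M$. By \eqref{eq:t1} and \eqref{eq:t2}, $\|e_B-e'\|_2\le C\rho^2\sqrt M$. In particular, $\|e'\|_2\le C\rho^2M$.

The vector $e'$ does not depend on record $j$. A sub-Gaussian tail bound and a union bound over $(B,j)$ show that, with probability at least $1-C/n$, all pairs satisfy
\[
|x_j^\top e'|\le C\sqrt{M\log n/n}\,\|e'\|_2\le CM^{-1/2}\|e'\|_2 .
\]
The last step uses $M^2\log n\le n$. Let $\cH_n$ be the intersection of the two events. Since $\|x_j\|_2\le C$, \eqref{eq:deloc} holds on $\cH_n$.

\medskip\noindent\textbf{One increment.}
Let $A\subsetneq B$ and $q=|B\setminus A|$. By \eqref{eq:res},
\[
H_A(e_B-e_A)=X_{B^c}^\top\{\psi(u_B)-\psi(u_A)\}-X_{B\setminus A}^\top\psi(u_A)+X_{B\setminus A}^\top\{w\,(Xe_B)\}.
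\]
The first term has norm at most $C\rho^2\sqrt{Mq}$ by \eqref{eq:psi} and Lemma~\ref{lem:det}. The third obeys the same bound by \eqref{eq:deloc}. Therefore
\begin{equation}\label{eq:inc}
\|e_B-e_A\|_2^2\le C\rho^4Mq+C\sum_{j\in B\setminus A}u_{A,j}^4 .
\end{equation}

\medskip\noindent\textbf{Summation along a path.}
Refine the path to a chain $A_0\subset\dots\subset A_m$ with $|A_i|=i$. Let $u_j^*=\max\{|u_{A_i,j}|:j\notin A_i\}$. Each interval $(0,i]$ is a disjoint union of dyadic intervals $(a,a']$ of distinct lengths, and $j\notin A_i$ implies $j\notin A_{a'}$ for each of them. Thus
\[
u_j^*\le\sum_{k:\,2^k\le m}\Bigl(\sum_{(a,a']}|u_{A_{a'},j}-u_{A_a,j}|^4\,\mathbf 1\{j\notin A_{a'}\}\Bigr)^{1/4},
\]
where the inner sum is over dyadic subintervals of $(0,m]$ of length $2^k$. Minkowski's inequality and Lemma~\ref{lem:det} yield
\[
\|u^*\|_4\le C\sum_{k:\,2^k\le m}\bigl(M2^{-k}\rho^44^k\bigr)^{1/4}\le C\rho\sqrt M .
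\]
Each index is deleted at most once. Summing \eqref{eq:inc} along the path therefore gives at most $C\rho^4M^2+C\|u^*\|_4^4\le Cr^2$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Fix $D\in\cH_n$, and write $\sigma^2$ for the common variance. At a common history, the next releases of the two procedures are Gaussian with covariance $\sigma^2I_p$ and mean difference $e_{S_t}-e_{S_{t^-}}$. For fixed $k$, the pairs $(S_{t^-},S_t)$ with $t-t^-=2^k$ are distinct steps of the path $S_0,S_{2^k},S_{2\cdot2^k},\dots$. There are at most $1+\log_2T$ values of $k$. By \eqref{eq:qv}, every history satisfies
\[
\sum_t\|e_{S_t}-e_{S_{t^-}}\|_2^2/\sigma^2\le\mu^2,
\]
and adaptive composition gives the certificate.

Generate $Z_1,\dots,Z_T$ in advance. Each is isotropic Gaussian with variance at most $V=(1+\log_2T)\sigma^2$, so $\E\exp\{\|Z_t\|_2^2/(4V)\}\le2^{p/2}$. Jensen's inequality gives $\E\max_t\|Z_t\|_2^2\le CV(p+\log T)\le CVp$. Together with $\|e_{S_t}\|_2\le C_*r$, this proves the error bound. \qed

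\section{Two samples with a common summary}\label{s:twins}

Assumption~\ref{ass:logistic} holds from now on. In this section $1\le M\le\sqrt n$, and all $o(1)$ terms are uniform in $M$. Put
\[
S=[2M],\quad R=S^c,\quad W=\operatorname{diag}(w),\quad H=H_S,\quad \kappa_j=\ell_j'''(z_j)/2,\quad \eta=(M/\sqrt n)^{1/2}.
\]
Only records in $[M]$ will be deleted. Let $\Pi$ be the projection onto the orthogonal complement of $\{x_i:i\in S\}$. For $0\le m\le M$, define
\[
g_m=\sum_{i\le m}s_ix_i,\qquad v_m=X_RH^{-1}g_m,\qquad \omega_m=\psi(u_{[m]})-\kappa v_m^2\in\R^R .
\]

\subsection{Expansion of the retraining path}

\begin{lemma}\label{lem:exp}
We have $\Pi H(\hb_{[m]}-\hb)=-\Pi X_R^\top(\kappa v_m^2+\omega_m)$. With probability $1-o(1)$,
\[
\|\omega_m-\omega_k\|_2\le C\eta\sqrt{M(m-k)/n}\qquad(0\le k<m\le M).
\]
\end{lemma}

\begin{proof}
Write $u_m=u_{[m]}$. For $j\in S$, let $\gamma_{m,j}=\mathbf 1\{j>m\}\{\ell_j'(z_j+u_{m,j})-s_j\}$. Subtracting the first-order equations of $\hb_{[m]}$ and $\hb$ gives
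\begin{equation}\label{eq:kkt}
H(\hb_{[m]}-\hb)=g_m-X_S^\top\gamma_m-X_R^\top\psi(u_m).
\end{equation}
The projection $\Pi$ annihilates the first two terms, which proves the identity.

Apply Lemma~\ref{lem:Q} with $t=2\sqrt n$ to the sets $[m]$, $m\le2M$. With probability $1-o(1)$, Lemma~\ref{lem:det} applies to all of them with $\rho=n^{-1/4}$. Note that $\rho\sqrt M=\eta\le1$. Say that a sequence $f$ with $f_0=0$ has \emph{rate $a$} in a norm if $\|f_m-f_k\|\le Ca\sqrt{m-k}$ for all $k<m$. Then also $\|f_m\|\le Ca\sqrt M$.

By Lemma~\ref{lem:det}, $u$ has rate $\rho$ in $\ell_4(R)$. By \eqref{eq:psi}, $\psi(u)$ has rate $\eta\rho$ in $\ell_2(R)$. With $q=m-k$, H\"older's inequality on the index sets $(m,2M]$ and $(k,m]$ gives
\[
\|\gamma_m-\gamma_k\|_2\le CM^{1/4}\rho\sqrt q+Cq^{1/4}\rho\sqrt M\le C\eta\sqrt q .
\]
Let $d_m=u_m-v_m$ on $R$. By \eqref{eq:kkt}, $d_m=-X_RH^{-1}\{X_S^\top\gamma_m+X_R^\top\psi(u_m)\}$. Lemma~\ref{lem:det} gives $\|X_RH^{-1}X_S^\top\|_{2\to4}\le C\rho$, so $d$ has rate $\eta\rho$ in $\ell_4(R)$. Now write
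\[
\omega_m=\{\psi(u_m)-\kappa u_m^2\}+\kappa d_m(2u_m-d_m).
\]
The derivative of $\psi_j(u)-\kappa_ju^2$ is at most $Cu^2$ in absolute value, and $\|u_m\|_\infty\le\|u_m\|_4\le C\eta$ on $R$. Hence the first term has rate $\eta^2\rho$ in $\ell_2(R)$. The second has the same rate by H\"older's inequality. Finally, $\eta^2\rho=\eta\sqrt{M/n}$.
\end{proof}

\subsection{The design conditional on the fit}

Let $z^*=X\theta$ and $\cF=\sigma(y,z^*,\hb,z)$. The vectors $s,w,\kappa$ are $\cF$-measurable. Let $P$ be the projection onto $\{\theta,\hb\}^\perp$. Then $X_0=X(I-P)$ is also $\cF$-measurable. Since $X^\top s=-\lambda\hb$, the matrix $G=XP$ belongs to
\[
\mathcal E=\{G\in\R^{n\times p}:GP=G,\ G^\top s=0\}.
\]
Let $\Pp^0$ be the Gaussian law on $\mathcal E$ with density proportional to $\exp(-p\|G\|_F^2/2)$.

\begin{lemma}\label{lem:cond}
Given $\cF$, the law of $G$ has density proportional to $\det(\lambda I+X^\top WX)$ with respect to $\Pp^0$, where $X=X_0+G$ and $W$ is held fixed. Consequently, $\Pp(\mathcal A\mid\cF)\le C\,\Pp^0(\mathcal A)^{1/2}$ for every event $\mathcal A$.
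\end{lemma}

\begin{proof}
Condition on $(y,z^*)$, which is independent of $X_\perp=X(I-\theta\theta^\top)$. We first check that $\hb\notin\R\theta$ almost surely. If $\hb=\alpha\theta$, then $X_\perp^\top$ annihilates the nonzero vector $(\ell_j'(\alpha z_j^*))_j$. For each $\alpha$, this confines $X_\perp$ to a subspace of codimension $p-1\ge2$. The union of this smooth one-parameter family of subspaces is a null set.

Let $\xi\sim N(0,I_p)$ be independent of $D$, and let $\beta_\epsilon$ solve $\nabla L_\varnothing(\beta)=\epsilon\xi$. For fixed $X$, the gradient map is a diffeomorphism of $\R^p$. The joint density of $(X_\perp,\beta_\epsilon)$ is therefore proportional to
\[
\exp(-p\|X_\perp\|_F^2/2)\,\det(\lambda I+X^\top WX)\,\exp\{-\|\lambda\beta+X^\top s\|_2^2/(2\epsilon^2)\}.
\]
In this paragraph and the next, $z,s,W,P,X_0$ and $\mathcal E$ are formed from $\beta$ in place of $\hb$. Condition on $\beta$, and then on $z=X\beta$, which fixes $X_0$, $s$ and $W$. Decompose $XP=sa^\top+G$ orthogonally, with $Pa=a$ and $G\in\mathcal E$. The last factor of the density does not involve $G$. Thus, given also $a$, the matrix $G$ has the asserted law with $X=X_0+sa^\top+G$.

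As $\epsilon\to0$, we have $\beta_\epsilon\to\hb$ and $a=\epsilon P\xi/\|s\|_2^2\to0$ almost surely. The Gaussian law on $\mathcal E$ is that of $(I-ss^\top/\|s\|_2^2)G_0P$, where $G_0$ has i.i.d.\ $N(0,1/p)$ entries. By dominated convergence, the conditional law of $X$ just obtained is weakly continuous in $(\beta,z,a)$ on $\{\beta\notin\R\theta\}$. We may therefore pass to the limit in expectations of bounded continuous functions of $(X,\beta,z)$. This proves the first claim.

The gradient of $f(X)=\log\det(\lambda I+X^\top WX)$ is $2WX(\lambda I+X^\top WX)^{-1}$. Its operator norm is at most $\lambda^{-1/2}$, so its Frobenius norm is at most $\sqrt{p/\lambda}$. By Jensen's inequality and Gaussian concentration, the density has second moment at most $\E^0\exp\{2(f-\E^0f)\}\le e^{2/\lambda}$. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

\subsection{The coupling}

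Call integers $0=m_0<m_1<\dots<m_\tau\le M$ \emph{admissible} if $\tau\le n^{1/7}$ and $\sum_t2^{-(m_t-m_{t-1})}\le1$. For such counts, put
\[
\Theta=(\hb_{[m_1]},\dots,\hb_{[m_\tau]}),\qquad \Omega=(\omega_{m_1},\dots,\omega_{m_\tau}),\qquad \Gamma_{tt'}=\min(m_t,m_{t'})^2 .
\]
Primes on $\Theta$, $\Omega$ and other data-dependent quantities refer to a second data set $D'$.

\begin{proposition}\label{prop:twins}
Fix admissible counts and a nonzero $h\in\R^{\tau\times d}$. There are a copy $D'$ of $D$, a $\sigma$-field $\cG$ and a random matrix $\Xi\in\R^{p\times d}$ such that:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $(\hb,H_\varnothing,y,z,X_S)$ is $\cG$-measurable and is the same for $D$ and $D'$;
\item $\|\Xi\|\le C$ and $\E\{\vc(\Xi)\vc(\Xi)^\top\mid\cG\}\preceq(C/n)I$;
\item with probability at least a constant $c_0>0$,
\[
\langle(\Theta'-\Theta)h,\Xi\rangle\ge\frac c{\sqrt n}\tr\{(h^\top\Gamma h)^{1/2}\}-C\|\Omega h\|_*-C\|\Omega'h\|_* .
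\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $b=\lfloor n^{1/6}\rfloor$, so that $\tau/b\to0$.

\medskip\noindent\textbf{Step 1: Blocks of nearly equal curvature.}
With probability $1-o(1)$, we have $\|X\|\le C$ and $\|X^\top y\|_2\ge\|X_\perp^\top y\|_2\ge\sqrt n/2$. Since $\lambda\hb=-X^\top s$ and $|s_j|\le1$, it follows that $\|z\|_2^2\le Cn$. Since $\nabla L_\varnothing(0)=-X^\top y/2$ and the gradient is $C$-Lipschitz, $\|\hb\|_2\ge c\sqrt n$. Hence
\[
\|z\|_1\ge-s^\top z=\lambda\|\hb\|_2^2\ge cn .
\]
These two bounds on $z$ imply that at least $cn$ indices of $R$ satisfy $c\le|z_j|\le C$, for suitable constants. For the logistic loss, $w_j$ and $|\kappa_j|$ are bounded away from zero at these indices.

Sort these indices by $w_j$ and cut them into consecutive blocks of size $b$. The ranges of $w$ over the blocks sum to at most $1/4$. We can thus keep blocks $J_1,\dots,J_N$, with $cn/b\le N\le n/b$, on each of which $w_j$ is within $Cb/n$ of a number $\bar w_k\ge c$.

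We also need enough gradient mass in each of the $\tau+1$ intervals $I=(m_{t-1},m_t]$, $t\le\tau$, and $I=(m_\tau,2M]$:
\begin{equation}\label{eq:mass}
\sum_{i\in I}s_i^2\ge c|I| .
\end{equation}
When $\|z\|_2^2\le Cn$, at most $n/1024$ indices have $|z_i|>C'$, and the others have $|s_i|\ge c$. The coordinates of $z$ are exchangeable. Given this event, the probability that at least half of $I$ is exceptional is therefore at most $2^{|I|}1024^{-|I|/2}\le2^{-|I|}/8$. By admissibility, these probabilities sum to less than $1/4$.

Thus, on an $\cF$-measurable event of probability at least $3/4-o(1)$, \eqref{eq:mass} holds and the blocks can be chosen as functions of $z$. Steps 2--4 take place on this event. Off it, let $\cG$ reveal $D$, and set $D'=D$ and $\Xi=0$.

\medskip\noindent\textbf{Step 2: The quadratic term is nondegenerate on most blocks.}
A subscript $k$ on $X,W,z,z^*,s$ denotes restriction to $J_k$. Define
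\[
V_k=W_k^{1/2}X_k,\qquad U_k=V_kH^{-1}(g_{m_1},\dots,g_{m_\tau}),\qquad (A_k)_{jt}=\kappa_jw_j^{-3/2}(U_k)_{jt}^2 .
\]
The contribution of $J_k$ to $X_R^\top(\kappa v_{m_t}^2)$ is column $t$ of $V_k^\top A_k$. Note also that $\sum_kV_k^\top V_k\preceq H$. Let $E_k\subset\R^b$ be spanned by the columns of $U_k$ and the three vectors
\begin{equation}\label{eq:three}
W_k^{1/2}z_k,\qquad W_k^{1/2}z_k^*,\qquad W_k^{-1/2}s_k .
\end{equation}
Let $P_k$ project onto $E_k^\perp$, which has dimension $b_k\ge b-\tau-3\ge b/2$. Call block $k$ \emph{usable} if
\begin{equation}\label{eq:usable}
\|V_kV_k^\top-\bar w_kI\|\le C\sqrt{\frac{b\log n}n},\qquad \|P_kV_k\Pi\|_F^2\ge cb,\qquad A_k^\top P_kA_k\succeq\frac{cb}{n^2}\Gamma .
\end{equation}
We claim that, outside an event of probability $o(1)$, $\|H\|\le C$ and at least $N/3$ blocks are usable.

Let $\mathcal B$ be the event that $\|X_R\|\le C$ and $\|X_JX_J^\top-I\|\le C\sqrt{b\log n/n}$ for every $J\subset R$ of size $b$. It has probability $1-o(1)$ by \citet[Theorem~4.6.1]{vershynin} and a union bound. On $\mathcal B$, we have $\|H\|\le C$, and every block meets the first condition. That condition gives $\|P_kV_k\|_F^2\ge b_k\bar w_k/2$. Since $\sum_k\|V_k(I-\Pi)\|_F^2\le2M\|H\|=o(Nb)$, all but $o(N)$ blocks meet the second condition.

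For the third condition we work under $\Pp^0$ and condition on $X_R$ in $\mathcal B$. The rows of $G_S$ are then independent $N(0,P/p)$ vectors conditioned on the value of $\sum_{i\in S}s_iG_i$. Hence $(g_{m_1},\dots,g_{m_\tau})$ is Gaussian with covariance $\Lambda\otimes P/p$, where
\[
a^\top\Lambda a=\min_{\alpha_0\in\R}\sum_{i\in S}s_i^2(\alpha_i-\alpha_0)^2,\qquad \alpha_i=\sum_{t:\,m_t\ge i}a_t .
\]
The sequence $\alpha_i$ is constant on each interval in \eqref{eq:mass} and vanishes on at least half of $S$. Thus $a^\top\Lambda a\ge c\sum_i\alpha_i^2=c\,a^\top\Lambda_0a$, where $(\Lambda_0)_{tt'}=\min(m_t,m_{t'})$.

It follows that $U_k$ is Gaussian with covariance $\Lambda\otimes V_kH^{-1}PH^{-1}V_k^\top/p$. On $\mathcal B$, we have $V_kH^{-2}V_k^\top\succeq cI$ for all $k$. Moreover, $\sum_k\|V_kH^{-1}(I-P)\|_F^2\le2/\lambda$, because $I-P$ has rank two. So for all but a bounded number of blocks, the covariance of $U_k$ dominates $\varsigma^2\Lambda_0\otimes I_b$, with $\varsigma^2=c/n$.

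Fix such a block. We may write $U_k=\varsigma(B+\bar B)$ in distribution, where $B$ has independent $N(0,\Lambda_0)$ rows and $\bar B$ is independent of $B$. Condition on $\bar B$. Every vector in $E_k$ has the form $Ba'+f$, where $a'\in\R^\tau$ and $f$ lies in a fixed subspace of dimension at most $\tau+3$.

Fix $(a,a',f)$ with $a^\top\Gamma a=1$. The variable $\zeta_j=(A_ka-Ba'-f)_j$ is a polynomial of degree at most two in row $j$ of $B$. Its component in the second Gaussian chaos is $\varsigma^2\kappa_jw_j^{-3/2}\sum_ta_t(B_{jt}^2-m_t)$. This has variance $2\varsigma^4\kappa_j^2w_j^{-3}$, so $\E\zeta_j^2\ge c/n^2$. Hypercontractivity gives $\E\zeta_j^4\le81(\E\zeta_j^2)^2$ \citep[Chapter~5]{janson}. By the Paley--Zygmund inequality, $\Pp(|\zeta_j|\ge c_1/n)\ge c_2$ for constants $c_1,c_2>0$.

As $(a,a',f)$ varies, these events ask whether independent random vectors in $\R^{3\tau+3}$, one for each $j$, lie outside a common slab. Complements of slabs have VC dimension $O(\tau)$. Symmetrization and the VC bound \citep[Section~8.3]{vershynin} show that the expected largest deviation between the frequency of the events and their average probability is at most $C\sqrt{\tau/b}$. This argument uses only independence across $j$. Hence, with probability $1-o(1)$, every $(a,a',f)$ has at least $c_2b/2$ coordinates with $|\zeta_j|\ge c_1/n$. This gives $\|P_kA_ka\|_2^2\ge cb/n^2$ whenever $a^\top\Gamma a=1$, which is the third condition.

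By Markov's inequality, the $\Pp^0$-probability that $\mathcal B$ holds and more than $N/2$ blocks fail the third condition is $o(1)$. Lemma~\ref{lem:cond} transfers this bound to $\Pp$, proving the claim.

\medskip\noindent\textbf{Step 3: Rotations that preserve the summary.}
Condition on $\cF$. Let $\mathcal O_k$ be the group of orthogonal $b\times b$ matrices fixing the vectors in \eqref{eq:three}, acting by $V_k\mapsto O_kV_k$. This action preserves
\[
X_k\hb,\qquad X_k\theta,\qquad X_k^\top s_k,\qquad X_k^\top W_kX_k .
\]
Thus $\prod_k\mathcal O_k$ fixes $X_0$, acts linearly on $\mathcal E$, and preserves the determinant in Lemma~\ref{lem:cond}. Being compact, it also preserves Lebesgue measure on $\mathcal E$.

Condition on the orbit of $X$, and choose a representative $(V_k^0)_k$. By Lemma~\ref{lem:cond}, the blocks are distributed as $O_kV_k^0$, where the $O_k$ are independent and have Haar densities proportional to
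\begin{equation}\label{eq:haar}
\exp\Bigl\{-\frac p2\tr\bigl(W_k^{-1}O_kV_k^0V_k^{0\top}O_k^\top\bigr)\Bigr\}.
\end{equation}
The orbit determines $H$, $X_S$ and all $g_m$. Hence $U_k$ is now a function of $O_k$ alone. Condition further on every $U_k$. The blocks remain independent. After a new choice of $V_k^0$, the same description holds with $O_k$ in the subgroup fixing $E_k$ pointwise, which is the orthogonal group of $E_k^\perp$.

The conditions in \eqref{eq:usable} are invariant under these subgroups. We may therefore also reveal $V_k$ for every block that is not usable. Let $\cG$ be the resulting $\sigma$-field. Let $\mathcal A\in\cG$ be the event that Step 1 succeeds, $\|H\|\le C$, and at least $N/3$ blocks are usable. Then $\Pp(\mathcal A)\ge1/2$.

For a usable block, write $W_k^{-1}=\bar w_k^{-1}I+\Delta^{(1)}$ and $V_k^0V_k^{0\top}=\bar w_kI+\Delta^{(2)}$. The only part of the trace in \eqref{eq:haar} that depends on $O_k$ is $\tr(\Delta^{(1)}O_k\Delta^{(2)}O_k^\top)$. After multiplication by $p$, its absolute value is at most
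\[
Cp\,b\cdot\frac bn\sqrt{\frac{b\log n}n}\le Cn^{-1/12}\sqrt{\log n}=o(1).
\]
Thus the Haar density of $O_k$ lies between $1/2$ and $2$.

Let $D'$ be a conditionally independent copy of $D$ given $\cG$. Since $H_\varnothing=H+\sum_{i\in S}w_ix_ix_i^\top$, part (a) holds. The two samples also share $H$, $\Pi$ and every $v_{m_t}$.

\medskip\noindent\textbf{Step 4: The test matrix.}
Set $\Xi=0$ off $\mathcal A$. On $\mathcal A$, condition on $\cG$, and let all sums run over usable blocks. The matrices $\Delta_k=(V_k-V_k')\Pi$ are independent and centered, and $\Delta_k=P_k\Delta_k$. Stacked vertically, they have operator norm at most $2\|H\|^{1/2}\le C$.

Take a singular value decomposition $P_kA_kh=\sum_i\alpha_{ki}\phi_{ki}\varphi_{ki}^\top$ with $\alpha_{ki}>0$. Put
\[
\nu_k=\sum_i\alpha_{ki},\qquad \nu=\sum_k\nu_k,\qquad \Phi_k=\sum_i\phi_{ki}\varphi_{ki}^\top,\qquad \Psi=\frac1{\sqrt N}\sum_k\Delta_k^\top\Phi_k,\qquad \Xi=H\Psi .
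\]
The stacked $\Phi_k$ have norm at most $\sqrt N$, so $\|\Psi\|\le C$ and $\|\Xi\|\le C$. By \eqref{eq:usable} and $Nb\ge cn$,
\begin{equation}\label{eq:nu}
\frac\nu{\sqrt N}\ge\frac{c\sqrt{Nb}}n\tr\{(h^\top\Gamma h)^{1/2}\}\ge\frac c{\sqrt n}\tr\{(h^\top\Gamma h)^{1/2}\}.
\end{equation}

A Haar orthogonal matrix $O$ of order $b_k$ is centered and satisfies $\E\langle O,B\rangle^2=\|B\|_F^2/b_k$. The pair $(O_k,O_k')$ has Haar density between $1/4$ and $4$. For every $B\in\R^{p\times d}$ and every unit $\phi\in E_k^\perp$, it follows that
\begin{align}
\sum_k\E\langle B,\Delta_k^\top\Phi_k\rangle^2&\le\sum_k\frac{8\|V_k\Pi B\|_F^2}{b_k}\le\frac Cb\|B\|_F^2,\label{eq:var}\\
\E\|\Delta_k^\top\phi\|_2^2&\ge\frac{\|P_kV_k\Pi\|_F^2}{2b_k}\ge c .\label{eq:mean}
\end{align}
By independence, \eqref{eq:var} gives $\E\langle B,\Psi\rangle^2\le C\|B\|_F^2/n$. This proves (b).

Let $F=\sum_k\Delta_k^\top P_kA_kh$. Lemma~\ref{lem:exp} gives
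\[
\Pi H(\Theta'-\Theta)h=F+\Pi X_R^\top\Omega h-\Pi X_R'^\top\Omega'h .
\]
Since $\Psi=\Pi\Psi$, whenever $\|X\|,\|X'\|\le C$ we obtain
\begin{equation}\label{eq:corr}
\langle(\Theta'-\Theta)h,\Xi\rangle\ge\langle F,\Psi\rangle-C\|\Omega h\|_*-C\|\Omega'h\|_* .
\end{equation}
To bound the main term, expand
\[
\sqrt N\langle F,\Psi\rangle=\sum_{k,i}\alpha_{ki}\|\Delta_k^\top\phi_{ki}\|_2^2+\sum_{k\ne l}\langle\Delta_k^\top P_kA_kh,\Delta_l^\top\Phi_l\rangle .
\]
The first sum lies in $[0,C\nu]$ and has mean at least $c\nu$ by \eqref{eq:mean}. It therefore exceeds $c\nu/2$ with probability bounded away from zero. In the second sum, terms indexed by different unordered pairs are orthogonal. By \eqref{eq:var}, its second moment is at most
\[
\frac Cb\sum_k\E\|\Delta_k^\top P_kA_kh\|_F^2\le\frac Cb\sum_k\nu_k^2\le\frac{C\nu^2}b .
\]
By Chebyshev's inequality, $\langle F,\Psi\rangle\ge c\nu/\sqrt N$ with conditional probability bounded away from zero. Combining this with \eqref{eq:nu}, \eqref{eq:corr} and $\Pp(\mathcal A)\ge1/2$ proves (c).
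\end{proof}

\section{Proofs of the lower bounds}\label{s:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{The deletion path.}
Let $c_*\in(0,1)$ be a small constant, chosen below. Put $\tau=\lfloor T^{1/7}\rfloor$ and $q=\lfloor\min(M,c_*\sqrt n)/\tau\rfloor$. For large $n$, we have $q\ge\tau$ and $q\tau\ge\min(M,c_*\sqrt n)/2$. Also, $\log(\tau+1)\ge c\log(T+1)$. It is thus enough to prove the bound with $(M,T)$ replaced by $(q\tau,\tau)$, and we now write $M=q\tau$. Delete $S_t=[qt]$ for $t\le\tau$. These counts are admissible, and $\eta\le\sqrt{c_*}$.

\medskip\noindent\textbf{The main term.}
Let $\mathsf L_m$ be the $m\times m$ lower triangular matrix of ones. Its singular values are $[2\sin\{(2j-1)\pi/(4m+2)\}]^{-1}$ for $j\le m$, so $\|\mathsf L_m\|_*\ge cm\log(m+1)$ \citep{henzinger,kuang}. We have $\Gamma=q^2\mathsf L_\tau\operatorname{diag}(2t-1)\mathsf L_\tau^\top$. Passing to the last $\lceil\tau/2\rceil$ rows and columns, where $2t-1\ge\tau$, gives
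\[
\tr(\Gamma^{1/2})=q\,\|\mathsf L_\tau\operatorname{diag}(\sqrt{2t-1})\|_*\ge q\sqrt\tau\,\|\mathsf L_{\lceil\tau/2\rceil}\|_*\ge cM\sqrt\tau\log(\tau+1).
\]

\medskip\noindent\textbf{The remainder.}
Let $t_k=2^k\lfloor t/2^k\rfloor$. Write $\Omega=\sum_{k:\,2^k\le\tau}\Omega_k$, where column $t$ of $\Omega_k$ is $\omega_{qt_k}-\omega_{qt_{k+1}}$. This matrix has at most $\tau/2^k$ distinct nonzero columns. On the event of Lemma~\ref{lem:exp}, each has norm at most $C\eta\sqrt{Mq2^k/n}$. Therefore
\[
\|\Omega\|_*\le\sum_k\sqrt{\tau/2^k}\,\|\Omega_k\|_F\le C\eta M\sqrt{\tau/n}\,\log(\tau+1).
\]
The same bound holds for $\Omega'$. Apply Proposition~\ref{prop:twins} with $h=I_\tau$, and choose $c_*$ so small that the remainders are at most half of the main term. With probability at least $c_0-o(1)$,
\begin{equation}\label{eq:sep}
\langle\Theta'-\Theta,\Xi\rangle\ge cM\sqrt{\tau/n}\,\log(\tau+1).
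\end{equation}

\medskip\noindent\textbf{The certificate.}
The samples $D$ and $D'$ have the same summary, so their unlearning transcripts have the same conditional law. This law is $\cG$-measurable. Where it has infinite second moment, $\cR(D)=\infty$ and the error bound is immediate. Elsewhere, let $\bar Y\in\R^{p\times\tau}$ be its mean and $\Sigma$ the covariance of its vectorization.

If $D\in\cH$, then the centering of the reference, \eqref{eq:chi} and the Cauchy--Schwarz inequality give
\[
\langle\Theta-\bar Y,B\rangle^2\le(e^{\mu^2}-1)\vc(B)^\top\Sigma\vc(B)\qquad\text{for all }B\in\R^{p\times\tau}.
\]
If both samples belong to $\cH$, it follows that
\[
\langle\Theta'-\Theta,\Xi\rangle^2\le4(e^{\mu^2}-1)\vc(\Xi)^\top\Sigma\vc(\Xi).
\]
By Proposition~\ref{prop:twins}(b) and the conditional Markov inequality, the quadratic form on the right is at most $C\tr(\Sigma)/n$, except with probability $c_0/4$. Take $\delta_0=c_0/8$. Together with \eqref{eq:sep}, this shows that, with probability at least $c_0/4$, $D\in\cH$ and
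\[
\cR(D)\ge\frac{\tr(\Sigma)}{p\tau}\ge\frac{cM^2\log^2(\tau+1)}{p\,(e^{\mu^2}-1)} .
\]
Since $p\le Kn$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

If $M\le\sqrt n/\log n$, then Theorem~\ref{thm:tree} applies with $r\le2M/\sqrt n$. If $\mu\le1$, then $e^{\mu^2}-1\le2\mu^2$, and Theorem~\ref{thm:lower} gives the matching lower bound.

Now fix $\mu$ and let $T=M$. The upper bound tends to zero when $M=o(\sqrt n/\log n)$. If instead $M\ge\epsilon\sqrt n/\log n$ along a subsequence, then $\min(M^2,n)\log^2(M+1)/n$ is bounded away from zero along it. By Theorem~\ref{thm:lower}, so is $\mathfrak R(M,M)$. \qed

\subsection{Proof of Proposition~\ref{prop:indrw}}

By stopping early, we may assume $M\le c_*\sqrt n$ for a small constant $c_*$. Delete records in the order $1,\dots,M$, and write $e_m=e_{[m]}$.

Fix $m\in(M/2,M]$. Apply Proposition~\ref{prop:twins} once with the single count $m$ and $h=1$, and once with the counts $(m-1,m)$ and $h=(-1,1)^\top$. The second application is needed only if $m\ge2$. The respective values of $h^\top\Gamma h$ are $m^2$ and $2m-1$. For small $c_*$, Lemma~\ref{lem:exp} makes the remainders at most half of the main terms. The two samples have the same Newton updates, so $\Theta'-\Theta$ is the difference of their residuals. Since $\|\Xi\|\le C$ and the samples have the same law,
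\[
\Pp\bigl(\|e_m\|_2\ge cM/\sqrt n\bigr)\ge c,\qquad \Pp\bigl(\|e_m-e_{m-1}\|_2\ge c\sqrt{M/n}\bigr)\ge c .
\]
For each type of event, the fraction of $m\in(M/2,M]$ at which it occurs has mean at least $c$. This fraction therefore exceeds $c/2$ with probability at least $c/2$. Hence each of the inequalities
\[
\sum_m\|e_m\|_2^2\ge\frac{cM^3}n,\qquad \Bigl(\sum_m\|e_m-e_{m-1}\|_2\Bigr)^2\ge\frac{cM^3}n
\]
holds with probability bounded away from zero.

Given $D$, the two transcripts along this path are Gaussian with a common covariance. Certification of IND requires $\sum_m\|e_m\|_2^2/\sigma_m^2\le\mu^2$, so the first inequality forces $\max_m\sigma_m^2\ge cM^3/(n\mu^2)$. Certification of RW requires $\sum_m\|e_m-e_{m-1}\|_2^2/\sigma_m^2\le\mu^2$. As in \citet{kuang}, the Cauchy--Schwarz inequality and the second inequality then force $\sum_m\sigma_m^2\ge cM^3/(n\mu^2)$. In each case $\cR(D)$ is at least this variance.

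For attainability, take $\sigma_t^2=MC_*^2r^2/\mu^2$ for IND and $\sigma_t^2=C_*^2r^2/\mu^2$ for RW. Theorem~\ref{thm:bounds} certifies both choices. Every release has variance at most $CM^3/(n\mu^2)$, and the error bound follows as in the proof of Theorem~\ref{thm:tree}. \qed

\end{document}
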